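# What mean-field inference reconstructs in the asynchronously updated, fully asymmetric S-K model at zero field

Claude

*Autonomous unpublished manuscript*

**Abstract.** For asynchronous Glauber dynamics, the naive mean-field (nMF), Thouless–Anderson–Palmer (TAP) and Gaussian inference formulas all rescale the rows of one matrix, $V=DC^{-1}$. We ask whether these rows point along the true couplings at all. For the fully asymmetric Sherrington–Kirkpatrick (S-K) model in zero field, we prove that they do not, even as $N\to\infty$. The limit of $V$ contains a memory term built from the transposed coupling matrix. The best possible row rescaling leaves a positive error, asymptotic to $T^{-6}/24$ at high temperature $T$. Subtracting the memory term gives an asymptotically exact formula, which uses the same two matrices and is solved by an iteration that always converges. These results hold at every $T>0$ for a uniform initial state, with $N\to\infty$ taken before the long-time limit. For $T\ge2.1$ they also hold in the exact stationary state. Combined with a numerical quadrature, they show that TAP loses its physical root between $T=2.22$ and $T=2.20$.

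## I. INTRODUCTION

Recordings of many neurons or genes are often reduced to means and pair correlations, from which the interactions are then estimated. The kinetic Ising model is the usual test case, because its couplings are known and need not be symmetric.

Zeng, Aurell, Alava and Mahmoudi [1] treated this model with asynchronous updates. From the equal-time correlation matrix $C$ and from $D=C+\dot C$ they obtained
$$J^{\rm re}=TA^{-1}V,\qquad V=DC^{-1},\tag{1}$$
where $A$ is diagonal. Their nMF and TAP formulas differ only in $A$. The Gaussian approximation of Dahmen, Bos and Helias [2] has the same form. For synchronous updates, the corresponding formulas are due to Roudi and Hertz [3]. There Mézard and Sakellariou [4] found the diagonal factor that is exact for large, fully asymmetric networks.

All these refinements correct the lengths of the rows of $V$. Here we examine their directions. For the fully asymmetric S-K model in zero field, in the limits specified in Sec. II, we prove
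$$D\simeq WC+\int_0^\infty\kappa(u)\,e^{(W^\top-1)u}\,du,\qquad W=gJ,\tag{2}$$
with an explicit gain $g$ and a positive kernel $\kappa$. The integral is absent from (1). It arises because the nonlinear part of the input to spin $i$ persists over several updates. During that time it reaches spin $j$ through $J_{ji}$, and (1) attributes the resulting correlation to $J_{ij}$. We show that no choice of $A$ removes this effect, and that (2) can nevertheless be inverted.

The single-spin theory of the model goes back to Crisanti and Sompolinsky [5]; see [6] for rigorous large deviation results on Glauber spin-glass dynamics. That theory does not resolve the off-diagonal correlations, of order $N^{-1/2}$, on which inference depends. The closest work at that order concerns networks of continuous rate units. Shen and Hu [7] proposed that their covariance matrix equals that of a linear network with independent coloured noise. Clark [8] derived this with the two-site cavity method of [9]. We borrow the splitting into a linear part and a residual, and the removal of two sites. We give a rigorous argument for jump dynamics, with the control of $C^{-1}$ and of the stationary state that the inverse problem needs. Likelihood methods [10] and flip-sequence methods [11] also recover couplings, but they use the full history rather than two matrices.

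Section II defines the model. Section III proves (2) and inverts it. Section IV gives the TAP transition, the reconstruction errors and the required data length. Section V compares with symmetric couplings and synchronous updates.

## II. FULLY ASYMMETRIC S-K MODEL AND SINGLE-SPIN THEORY

We take asymmetry $k=1$ and external field $\theta=0$ in the notation of [1]. Thus $J_{ii}=0$, and the other $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables. Put $h=Js$, $\beta=1/T$ and $\phi(z)=\tanh\beta z$. Each spin has a Poisson clock of rate one. When it rings, the spin takes the value $\sigma=\pm1$ with probability $[1+\sigma\phi(h_i)]/2$.

The initial state is uniform, so all magnetizations vanish. Brackets denote the average at fixed $J$, and $\mathbb E$ also averages over $J$. The data at time $t$ are
$$C_t=\langle s(t)s(t)^\top\rangle,\qquad D_t=C_t+\partial_\tau\langle s(t+\tau)s(t)^\top\rangle\big|_{0^+}=\langle\phi(h(t))s(t)^\top\rangle .$$
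We consider two regimes.

* **(A)** $T>0$ is arbitrary, and $N\to\infty$ is followed by $t\to\infty$. Here $Y\to y$ means $\lim_t\limsup_N\mathbb P(|Y-y|>\epsilon)=0$ for every $\epsilon>0$.
* **(B)** $T\ge2.1$, the data are exactly stationary ($t=\infty$), and $N\to\infty$. Convergence is in probability.

We write $\|X\|$ for the operator norm, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|X\|_N^2=\operatorname{tr}XX^\top$. The relation $X\simeq Y$ means $\|X-Y\|_N\to0$, so typical entries agree to $o(N^{-1/2})$. The reconstruction error of [1] is
$$\Delta(J^{\rm re})^2=\sum_{i\ne j}(J^{\rm re}_{ij}-J_{ij})^2\Big/\sum_{i\ne j}J_{ij}^2 .$$
The letter $M$ denotes constants independent of $N$, which may change from line to line.

Let $Z,Z'$ be standard Gaussians with correlation $q$, and define
$$g=E\phi'(Z)=EZ\phi(Z)<\sqrt{2/\pi},\qquad r(z)=\phi(z)-gz,$$
$$\Phi(q)=E\phi(Z)\phi(Z'),\qquad \Psi(q)=Er(Z)r(Z')=\Phi(q)-g^2q .$$
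By the Hermite expansion, $\Psi$ is a nonzero series in $q^3,q^5,\dots$ with nonnegative coefficients. Define $c$, $\lambda$ and $\kappa$ by
$$\dot c=-\Big(c^2-2\int_0^c\Phi\Big)^{1/2},\quad c(0)=1,\qquad \lambda=-\dot c(0),\qquad \kappa(u)=\Psi(c(u)).\tag{3}$$

Consider one spin in a centred Gaussian field with covariance $Q$ and unit variance. Conditioning on its last rings before $t\ge t'$ shows that its autocorrelation is
$$\mathcal T[Q](t,t')=e^{-(t-t')}+\int_{t'}^t\!du\int_0^{t'}\!du'\,e^{-(t-u)-(t'-u')}\Phi(Q(u,u')).\tag{4}$$
Since $|\Phi'|\le\beta^2$, Picard iteration converges to a unique symmetric fixed point, which we denote by $c(t,t')$.

**Lemma 1.** We have $\lambda^2\ge4/\pi-1$ and
$$e^{-u}\le c(u)\le e^{-\lambda u},\qquad 0<\kappa(u)\le\Psi(1)e^{-3\lambda u},\qquad\Psi(1)\le1-2/\pi .$$
Moreover $c(t+u,t)\uparrow c(u)$ as $t\to\infty$. The kernels $c(t,t')$ and $\kappa(|t-t'|)$ are positive semidefinite.

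*Proof.* The Gaussian covariance identity gives $\int_0^1\Phi=\operatorname{Var}(T\log\cosh\beta Z)$. This is at most $\operatorname{Var}|Z|=1-2/\pi$, because $T\log\cosh\beta z$ is 1-Lipschitz in $|z|$. The bound on $\lambda$ follows. The series for $\Phi$ gives $\lambda c\le-\dot c\le c$, and hence the bounds on $c$ and $\kappa$.

The number $\Psi(1)$ is the squared $L^2$ distance from $\phi(Z)$ to $\mathbb RZ$. The function $\phi$ is a mixture of the functions $\operatorname{sgn}(z)1_{|z|>a}$, $a\ge0$. Their squared distances are $P(|Z|>a)-4\gamma(a)^2$, where $\gamma$ is the normal density. This decreases in $a$, since $4a\gamma(a)<1$. Convexity gives $\Psi(1)\le1-2/\pi$.

The stationary version of (4), with the lower limit $0$ replaced by $-\infty$, reads
$$\dot c(u)+c(u)=\int_0^\infty e^{-v}\Phi(c(u+v))\,dv,\qquad c(0)=1.\tag{5}$$
For bounded $c,\dot c$ the integral equation is equivalent to $\ddot c=c-\Phi(c)$, so (3) solves it. Start the Picard iteration at $e^{-|t-t'|}$. By induction, every iterate is a covariance kernel with
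$$0\le Q(t,t')\le Q(t+a,t'+a)\le c(|t-t'|)\qquad(a\ge0).$$
Hence $c(t+u,t)$ increases to a positive decaying solution of (5). Conservation of energy for $\ddot c=c-\Phi(c)$ identifies this solution with (3). Positivity of $\kappa(|t-t'|)$ follows from the Schur product theorem. ∎

## III. THE MEMORY TERM AND AN EXACT INFERENCE FORMULA

Put $W=gJ$ and $G(u)=e^{(W-1)u}$. We use the standard limits $\|J\|\to2$ and $\|J+J^\top\|/2\to\sqrt2$, and the bound $\limsup_N\|J^m\|\le m+1$ for fixed $m$ [12]. Removing the diagonal of a Gaussian matrix does not affect them. Choose $m$ with $(m+2)g^m<1$. Then, for some $\vartheta<1$ and with probability tending to one,
$$\|J\|\le3,\qquad \mu:=\tfrac12\|W+W^\top\|\le1.15,\qquad \|W^n\|\le M\vartheta^n\ \text{ for all }n.\tag{6}$$
On this event $G$ decays exponentially. Define
$$K(X)=\int_0^\infty\kappa(u)e^{(X-1)u}du,$$
$$\Sigma=2\lambda\int_0^\infty G(u)G(u)^\top du+\int_0^\infty\!\!\int_0^\infty\kappa(|u-v|)G(u)G(v)^\top du\,dv .$$
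The double integral is positive semidefinite, and $G(u)G(u)^\top\ge e^{-2(1+\mu)u}$. Since $\lambda>0.52$,
$$\Sigma\ge\lambda/(1+\mu)>0.24 .\tag{7}$$

**Theorem 1.** In regimes (A) and (B),
$$C\simeq\Sigma,\qquad D\simeq W\Sigma+K(W^\top),\qquad V\simeq\mathcal V:=W+K(W^\top)\Sigma^{-1}.$$

The proof occupies subsections A–C.

### A. Fluctuations at fixed couplings

Let $\partial_jf=\frac12(f|_{s_j=1}-f|_{s_j=-1})$. The generator is $\mathcal Lf=\sum_i(\phi(h_i)-s_i)\partial_if$, and $P_u=e^{u\mathcal L}$. Put
$$y_i=s_i\phi(h_i),\qquad b_i=1-y_i,\qquad d_i=1-y_i^2\le2b_i,\qquad B_{ij}=\partial_j\phi(h_i).$$
The next lemma uses the method of Bakry and Émery [13].

**Lemma 2.** If $\|J\|\le3$, then $\|B\|\le M$, and there is a real constant $\rho=\rho(T)$ such that
$$|\nabla P_uf|^2\le e^{-2\rho u}P_u|\nabla f|^2\quad\text{for all }f\text{ and }u\ge0.\tag{8}$$
If $T\ge2.1$, then (8) holds with $\rho=1/100$ with probability tending to one.

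*Proof.* Write $v=\nabla f$ and $f_{ij}=\partial_i\partial_jf$. The rule $\partial_j(ab)=a\partial_jb+b\partial_ja-2s_j\partial_ja\,\partial_jb$ gives
$$\Gamma:=\tfrac12\mathcal L|v|^2-v\cdot\nabla\mathcal Lf=|v|^2-v^\top Bv+\sum_{i\ne j}\big(b_if_{ij}^2+2s_jv_jB_{ij}f_{ij}\big).$$
Minimizing over $f_{ij}=f_{ji}$ yields
$$|v|^2-\Gamma\le v^\top Bv+\sum_{i\ne j}\frac{v_j^2B_{ij}^2+s_iv_is_jv_jB_{ij}B_{ji}}{b_i+b_j}.\tag{9}$$
It suffices to show $\Gamma\ge\rho|v|^2$, since differentiating $P_a|\nabla P_{u-a}f|^2$ in $a$ then gives (8).

By the addition formula for $\tanh$, uniformly in $s$,
$$B_{ij}=\beta d_iJ_{ij}\big[1+2\beta\phi(h_i)s_jJ_{ij}+O(J_{ij}^2)\big].$$
If $\|J\|\le3$, the row and column sums of $(J_{ij}^2)$ are at most 9. Hence $\|B\|\le M$, and the right side of (9) is at most $M|v|^2$. This proves the first assertion.

For the second, we note that
$$\max_{ij}|J_{ij}|,\qquad \max_j\Big|\sum_iJ_{ij}^2-1\Big|,\qquad \|(J_{ij}^2-1/N)\|,\qquad \|(J_{ij}J_{ji})\|$$
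all tend to zero in probability. For the last two matrices this follows from $\mathbb E\operatorname{Tr}(XX^\top)^2=O(1/N)$.

Also $\|J+1\|\le2.6$ with probability tending to one. To see this, restore the diagonal of $J$. The Sudakov–Fernique inequality compares $w\cdot v+w^\top Jv$, on unit vectors, with $w\cdot v+\zeta\cdot w+\zeta'\cdot v$, where $\zeta,\zeta'$ have independent $\mathcal N(0,1/N)$ entries. The maximum of the latter tends to $\max_a(\sqrt{2+2a}+\sqrt{1-a^2})=3\sqrt3/2<2.6$. Gaussian concentration finishes the argument.

Take $|v|=1$, with products of vectors understood entrywise. These bounds give
$$v^\top Bv\le\beta\big(2.6|dv|-v\cdot dv\big)+2\beta^2|dyv|+o(1).$$
The matrix $d_id_j/(b_i+b_j)$ is positive semidefinite with diagonal at most one. By Schur's bound for entrywise products, the terms $B_{ij}B_{ji}$ therefore contribute $o(1)$ to (9).

For the other terms put $z=y_i$ and $y=|y_j|$. Since $2-z\ge\frac{11}6(1-z^2)$ and $1-z\ge\frac56(1-z^2)^2$,
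$$b_i+b_j\ge(1-y)(2-z)+y(1-z)\ge(\tfrac{11}6-y)\,d_i^2 .$$
Moreover $(1+y^2)(\frac{11}6-y)=\frac53+(1-y)(y-\frac12)(y-\frac13)>1.65$. Thus $d_i^2/(b_i+b_j)\le0.61(1+y_j^2)$.

Now use $2|dv|\le1+|dv|^2$ and $2|dyv|\le\frac14+4|dyv|^2$. The right side of (9) is at most $\sum_jv_j^2P(y_j^2)+o(1)$, where
$$P(w)=\beta[1.6-1.6w+1.3w^2]+\beta^2[0.86+0.61w+4w(1-w)^2].$$
Both brackets are positive on $[0,1]$, so it suffices to take $\beta=10/21$. Comparing coefficients gives
$$P(w)\le0.957+w(1-w)(0.284-0.908w)\le0.957+\frac{0.284^2}{4(0.908)}<0.98 .\qquad∎$$

**Lemma 3.** Suppose $\|J\|\le3$ and $t\le t_*$. At time $t$, for all $f$ and all vectors $v$,
$$\operatorname{Var}f\le M\langle|\nabla f|^2\rangle,\qquad\langle(v\cdot s)^4\rangle\le M|v|^4,\qquad\|C_t^{-1}\|\le M,\tag{10}$$
where $M=M(T,t_*)$. If (8) holds with $\rho=1/100$, these bounds are uniform in $t\le\infty$, and
$$\|C_t-C_\infty\|_N+\|D_t-D_\infty\|_N\le Me^{-\rho t}.\tag{11}$$

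*Proof.* We have $\mathcal Lf^2-2f\mathcal Lf=2\sum_ib_i(\partial_if)^2\le4|\nabla f|^2$. Together with (8) and the Poincaré inequality for the uniform law, this gives
$$\operatorname{Var}f\le\Big(e^{-2\rho t}+4\int_0^te^{-2\rho u}du\Big)\langle|\nabla f|^2\rangle .$$
Applied to the centred variables $v\cdot s$ and $v\cdot\phi(h)$, it bounds $\|C_t\|$ and $\|\langle\phi(h)\phi(h)^\top\rangle\|$. Applied next to $(v\cdot s)^2$, it bounds the fourth moment.

By Jensen's inequality, $\langle b_i\rangle\ge e^{-2\beta\langle|h_i|\rangle}\ge\delta$ for a constant $\delta>0$. For a unit vector $v$, the function $w(t)=v^\top C_tv$ therefore satisfies
$$\dot w=2\big\langle(v\cdot s)\,v\cdot(\phi(h)-s)\big\rangle+2\sum_iv_i^2\langle b_i\rangle\ge2\delta-M\sqrt w .$$
Since $w(0)=1$, we obtain $w\ge\min(1,4\delta^2/M^2)$. This proves (10).

For (11), take $f=\phi(h)^\top Hs$ with $\operatorname{Tr}HH^\top=1$. Then
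$$\partial_jf=(H^\top\phi(h))_j+(B^\top Hs)_j-2s_j(B^\top H)_{jj},$$
so $\langle|\nabla f|^2\rangle\le M$ at all times. Under the uniform law, $s_i\partial_iP_tf$ has mean zero. Hence
$$\Big|\frac d{dt}\langle f(s(t))\rangle\Big|=\big|E_{\rm unif}[\phi(h)\cdot\nabla P_tf]\big|\le M\sqrt N e^{-\rho t}.$$
Integrate from $t$ to infinity and maximize over $H$. The same argument applies to $s^\top Hs$. ∎

### B. Removing two spins

Fix $t_*$. In this subsection constants may depend on $t_*$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Run two independent replicas with the same $J$ up to time $t_*$. An index $\alpha$ specifies a time and a replica. The history $\omega_i$ of spin $i$ lists its initial values, its ring times and the signs $\sigma_\alpha$ drawn at these times. Let $n_i$ be one plus its number of rings. A *free* history has Poisson rings and fair signs. Relative to free histories, the dynamics has density $\prod_i\pi(\omega_i|h_i)$, where
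$$\pi(\omega|h)=\prod_{\text{rings }\alpha}[1+\sigma_\alpha\phi(h(\alpha))].$$

The *bath* is the network formed by spins $3,\dots,N$ alone. Let $\mathbb E_0$ average over its couplings and histories, and over independent free histories $\omega_1,\omega_2$. Put
$$Q(\alpha,\alpha')=\frac1N\sum_{l\ge3}s_l(\alpha)s_l(\alpha').$$
We condition throughout on the clock event $\sum_{l\ge3}n_l^4\le M_0N$. For large fixed $M_0$ it fails with probability smaller than any power of $N$. All variables to which we transfer the estimates have polynomially bounded $L^2$ norms, so the conditioning has negligible effect.

An *observable* $X(\omega,h)$ is a fixed polynomial in values of $s$, $h$, $\phi(h)$ and in time integrals of $s$ and $h$, all for one spin. Define
$$\bar X(\omega;Q)=E_{h\sim\mathcal N(0,Q)}[X(\omega,h)\pi(\omega|h)],\qquad[X]_Q=E_{\omega\text{ free}}\bar X(\omega;Q).$$
Thus $[X]_Q$ is the mean of $X$ for one spin in a Gaussian field.

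For fixed $\omega$, $\bar X$ is a Gaussian integral in $O(n)$ variables. It is bounded by $M^n$. By Gaussian interpolation it is also $M^n$-Lipschitz in their covariance matrix. Since $M^n$ has all moments, kernels bounded by one and independent of $\omega$ satisfy
$$\|\bar X(\omega;Q)-\bar X(\omega;Q')\|_2\le M\sup_{\alpha,\alpha'}\|Q(\alpha,\alpha')-Q'(\alpha,\alpha')\|_2.\tag{12}$$

For a bath spin with bath field $h_l$, set
$$\varrho_l(z_1,z_2)=\frac{\pi(\omega_l|h_l+z_1s_1+z_2s_2)}{\pi(\omega_l|h_l)},\qquad\Lambda=\prod_{l\ge3}E_{J_{l1},J_{l2}}\,\varrho_l(J_{l1},J_{l2}).$$
Integrating out the first two rows and columns of $J$ gives the exact identity
$$\mathbb E[X(\omega_1,h_1)Y(\omega_2,h_2)\chi]=\mathbb E_0\Big[\bar X\big(\omega_1;Q+\tfrac{s_2\otimes s_2}N\big)\,\bar Y\big(\omega_2;Q+\tfrac{s_1\otimes s_1}N\big)\,\Lambda\chi\Big]\tag{13}$$
for any bounded function $\chi$ of $\omega_3,\dots,\omega_N$. Define $\Lambda_1$ like $\Lambda$ but with $J_{l2}=0$, and $\Lambda_2$ with $J_{l1}=0$. Put $\Lambda^*=\Lambda-\Lambda_1-\Lambda_2+1$.

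**Lemma 4.** The variables $\Lambda,\Lambda_1,\Lambda_2$ are bounded by $M$, and
$$\|\Lambda-1\|_2\le MN^{-1/2},\qquad\|\Lambda^*\|_2\le M/N,\qquad\mathbb E_0[\Lambda^*\mid\omega_1,\omega_2]=0 .$$

*Proof.* The functions $\log(1\pm\phi)$ have bounded derivatives of every positive order. So the derivatives of $\varrho_l$ of order $m\le4$ are at most $Mn_l^me^{Mn_l|z|}$, where $n_l\le MN^{1/4}$. Taylor's formula gives
$$E\varrho_l=1+\frac{\eta_{l1}+\eta_{l2}}N+O\Big(\frac{n_l^4}{N^2}\Big),\qquad\eta_{li}=\tfrac12\partial_{z_i}^2\varrho_l(0)=O(n_l^2).$$
With $U_i=N^{-1}\sum_l\eta_{li}$, we have $|U_i|\le M$ and
$$\Lambda=e^{U_1+U_2}+O(1/N),\qquad\Lambda_i=e^{U_i}+O(1/N).$$
In particular $|\Lambda^*|\le M(|U_1U_2|+1/N)$.

Fix the clocks, the bath couplings and $\omega_1,\omega_2$, and reveal the bath signs in time order. For every $z$, each factor of $\varrho_l(z)$ has conditional mean one. Therefore $\Lambda,\Lambda_1,\Lambda_2$ have conditional mean one. Differentiating twice shows that $NU_i$ is the final value of a centred martingale, with increment $O(n_l)$ at a ring of spin $l$. Since $\sum_ln_l^3\le MN$, Azuma's inequality gives $\|U_i\|_4\le MN^{-1/2}$. Both norm bounds follow. ∎

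Let $Q_*$ equal $c(t,t')$ within each replica and zero between replicas. Define
$$\xi(u)=s(u)+\int_0^u[s(v)-gh(v)]\,dv .$$

**Lemma 5.** For every one-replica observable $X$,
$$\mathbb E\big(\langle X(\omega_1,h_1)\rangle-[X]_{Q_*}\big)^2=O(N^{-1/4}).\tag{14}$$
Moreover,
$$\mathbb E\Big\|\langle r(h(t))\xi(u)^\top\rangle-\int_0^u\Psi(c(t,v))\,dv\cdot1\Big\|_N^2=O(N^{-1/4}).\tag{15}$$
Both bounds are uniform in times up to $t_*$.

*Proof.* By (13) and Lemma 4,
$$\mathbb E[X(\omega_1,h_1)Y(\omega_2,h_2)\chi]=\mathbb E_0\big[[X]_Q[Y]_Q\,\chi\big]+O(N^{-1/2}).\tag{16}$$

*Overlaps.* Within one replica let $e(t,t')=\mathbb E_0(Q(t,t')-c(t,t'))^2$. By (16) with $X=Y=1$, we may replace $\mathbb E_0$ by $\mathbb E$ at cost $O(N^{-1/2})$. Expand the square, use exchangeability, and apply (16) with $X=Y=s(t)s(t')-c(t,t')$. This gives
$$e(t,t')=\mathbb E_0\big(\mathcal T[Q]-\mathcal T[c]\big)(t,t')^2+O(N^{-1/2})\le\beta^4\int_0^t\!\!\int_0^{t'}e+O(N^{-1/2}).$$
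Gronwall's inequality yields $e=O(N^{-1/2})$.

Between replicas, condition on one of them and apply (10) to the bath. The norm condition fails with exponentially small probability. Hence
$$\|Q(\alpha,\alpha')\|_4\le MN^{-1/2}\quad\text{between replicas},\qquad\sup_{\alpha,\alpha'}\|(Q-Q_*)(\alpha,\alpha')\|_2\le MN^{-1/4}.\tag{17}$$

*Diagonal entries.* Apply (16), (12) and (17) to $X$, and to the product of its copies in the two replicas. This proves (14). For one spin in a prescribed field, $E[s|h]$ starts at zero and has derivative $\phi(h)-E[s|h]$. Therefore
$$E[\xi(u)\mid h]=\int_0^ur(h(v))\,dv.\tag{18}$$
So (14) gives the diagonal part of (15).

*Off-diagonal entries.* We show that $\mathbb E\langle r(h_1(t))\xi_2(u)\rangle^2=O(N^{-5/4})$. This quantity is (13) with $\chi=1$, $X=r(h(t))r(h'(t))$ and $Y=\xi(u)\xi'(u)$, where primes mark the second replica.

Consider centred Gaussians with common variance $1+O(1/N)$ and covariance $q$. The first Hermite coefficient of the odd function $r$ is then $O(1/N)$, so
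$$|Er(h)r(h')|\le M(N^{-2}+|q|^3).$$
By (17) and (18), there is thus a function $\varepsilon$ of the bath such that
$$|[X]_{\tilde Q}|+|[Y]_{\tilde Q}|\le\varepsilon,\qquad\mathbb E_0\varepsilon=O(N^{-3/2}),\tag{19}$$
both for $\tilde Q=Q$ and for $\tilde Q=Q+s_i\otimes s_i/N$.

Write the first two factors in (13) as $\bar X_1+\delta_1$ and $\bar Y_2+\delta_2$, where $\bar X_1=\bar X(\omega_1;Q)$, $\bar Y_2=\bar Y(\omega_2;Q)$ and $|\delta_i|\le M^{n_i}/N$. The term $\delta_1\delta_2\Lambda$ contributes $O(N^{-2})$. In $\delta_1\bar Y_2\Lambda$, replacing $\Lambda$ by one costs $O(N^{-3/2})$. Averaging over $\omega_1$ and using (19) bounds what remains by $O(N^{-3/2})$. The term $\bar X_1\delta_2\Lambda$ is treated in the same way.

Each of $\Lambda_1,\Lambda_2,1$ is bounded and does not involve one of $\omega_1,\omega_2$. Averaging over that history and using (19) gives
$$\mathbb E_0[\bar X_1\bar Y_2\Lambda]=\mathbb E_0[\bar X_1\bar Y_2\Lambda^*]+O(N^{-3/2}).$$
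Now replace $Q$ by $Q_*$ in $\bar X_1\bar Y_2$. By (12), (17) and Lemma 4, this costs $O(N^{-1/4}\cdot N^{-1})$. The product then depends only on $\omega_1,\omega_2$, so its average against $\Lambda^*$ vanishes. ∎

### C. Proof of Theorem 1

Let $R_t=\langle r(h(t))s(t)^\top\rangle$, so that $D_t=WC_t+R_t$. Solving the definition of $\xi$ for $s$ gives
$$s(t)=\xi(t)+\int_0^t\dot G(t-u)\xi(u)\,du.$$
Insert this in $R_t$, use (15) and integrate by parts. At fixed $t$ we obtain $\|R_t-K_t\|_N\to0$, where
$$K_t=\int_0^t\Psi(c(t,t-u))G(u)^\top du .$$

The exact equation of motion is
$$\frac{dC_t}{dt}=(W-1)C_t+C_t(W-1)^\top+R_t+R_t^\top+2\operatorname{diag}\langle b_i\rangle .$$
By (14), $\langle b_i\rangle$ tends to $\lambda_t=1-\int_0^te^{-u}\Phi(c(t,t-u))\,du$. On the event (6), both limits hold in mean square, uniformly on bounded time intervals. Hence $\|C_t-\Sigma_t\|_N\to0$, where
$$\Sigma_t=G(t)G(t)^\top+\int_0^tG(t-u)\,(2\lambda_u+K_u+K_u^\top)\,G(t-u)^\top du .$$

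As $t\to\infty$, Lemma 1 and (5) give $\lambda_t\to\lambda$. Dominated convergence then gives $K_t\to K(W^\top)$ and $\Sigma_t\to\Sigma$ in operator norm, uniformly on (6). By (7), $\Sigma_t^{-1}$ is bounded for large $t$. At such a fixed $t$,
$$V-W-K_t\Sigma_t^{-1}=\big[R_t-K_t+K_t\Sigma_t^{-1}(\Sigma_t-C_t)\big]C_t^{-1},$$
which tends to zero in $\|\cdot\|_N$ by (10). This proves the theorem in regime (A).

In regime (B), (11) transfers the statements about $C$ and $D$ to $t=\infty$. The last identity, with the uniform bound on $C_\infty^{-1}$, gives the statement about $V$. ∎

### D. Solving for the couplings

As in [1], $T$ is given. Let $\hat C$, symmetric, and $\hat D$ be measured values of $C$ and $D$. Form $\hat C_+$ by raising every eigenvalue of $\hat C$ below $0.24$ to $0.24$. Let $\Pi$ be the Frobenius projection onto the closed convex set
$$\mathcal D=\{X:\tfrac12(X+X^\top)\le1.15\}.$$
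This projection clips the eigenvalues of the symmetric part. Starting from $X_0=0$, iterate
$$X_{n+1}=\Pi\Big[\big(\hat D-K(X_n^\top)\big)\hat C_+^{-1}\Big].\tag{20}$$

**Theorem 2.** For every $N$, every $T>0$ and all input matrices, (20) is a contraction of $\mathcal D$ with ratio at most $4/5$. Let $X_\infty$ be its fixed point. In regimes (A) and (B), if $\hat C\simeq C$ and $\hat D\simeq D$, then
$$\Delta(X_\infty/g)\to0 .$$

*Proof.* For $X,Y\in\mathcal D$ we have $\|e^{Xu}\|\le e^{1.15u}$. Duhamel's formula gives $\|e^{Xu}-e^{Yu}\|_N\le ue^{1.15u}\|X-Y\|_N$. By Lemma 1, the Lipschitz constant of (20) is at most
$$\frac{1-2/\pi}{0.24\,(3\lambda-0.15)^2}<\frac{0.364}{0.24\,(1.41)^2}<\frac45 .$$

On the event (6), $W\in\mathcal D$. The map $\hat C\mapsto\hat C_+$ is the projection onto a convex set, which contains $\Sigma$ by (7). The distance from $W$ to the fixed point is at most five times the distance that one step of (20) moves $W$. Therefore
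$$\|X_\infty-W\|_N\le\frac5{0.24}\Big(\|\hat D-W\Sigma-K(W^\top)\|_N+3\|\hat C-\Sigma\|_N\Big).$$
Theorem 1 completes the proof. ∎

## IV. PERFORMANCE OF nMF, TAP AND THE CORRECTED FORMULA

We use Voiculescu's theorem [14] in the following form. Normalized traces of polynomials in $J,J^\top$ converge in probability to vacuum expectations of the same polynomials in $z,z^*$. Here $z=\ell_1+\ell_2^*$, and $\ell_1,\ell_2$ create orthonormal vectors $e_1,e_2$ in the full Fock space with vacuum $\Omega$.

By (6) and (7), $\mathcal V$ can be approximated in operator norm by fixed polynomials. So the deterministic limits
$$x=\lim\operatorname{tr}\mathcal V\mathcal V^\top,\qquad\nu=\lim\operatorname{tr}\mathcal V,\qquad p=\lim\operatorname{tr}\mathcal VJ^\top$$
exist.

With its diagonal restored, $J$ is invariant in law under orthogonal conjugation. A diagonal entry of a polynomial in $J,J^\top$ is then distributed as its quadratic form at a uniform unit vector. It therefore concentrates at the normalized trace. By Theorem 1, in both regimes and for all but a vanishing fraction of rows,
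$$x_i:=\sum_jV_{ij}^2\to x,\qquad V_{ii}\to\nu,\qquad\sum_jV_{ij}J_{ij}\to p.\tag{21}$$
The exceptional rows carry a vanishing part of $\|V\|_N^2$ and $\|J\|_N^2$, because $\mathcal V$ and $J$ have bounded rows.

### A. The roots of the TAP equation

TAP uses $A_{ii}=1-F_i$, where $F_i$ is the smallest real root of $F(1-F)^2=x_i$ [1]. By (21), the fraction of these cubics with three real roots tends to one if $x<4/27$, and to zero if $x>4/27$.

The TAP iteration is $F\mapsto x_i/(1-F)^2$, started at zero. For $x_i<4/27$ it increases to the smallest root. For $x_i>4/27$ its only real fixed point has $F>4/3$, with multiplier of modulus $2F/(F-1)>2$. That fixed point is therefore unstable, which is one of the explanations suggested in [1] for the observed divergence.

Lemma 1, (7) and $\mu\to\sqrt2g$ give
$$|\sqrt x-g|\le\frac{\Psi(1)(1+\sqrt2g)}{\lambda(3\lambda+1-\sqrt2g)},$$
where $\Psi(1)=1-Tg-g^2$ and $\lambda^2\ge1-g^2-\Psi(1)/2$. Numerical quadrature gives $g=0.38599$ at $T=2.20$ and $g=0.38343$ at $T=2.22$. In both cases the bound is below $10^{-3}$, while $\sqrt{4/27}=0.38490$.

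Thus almost all rows have a physical root at $T=2.22$, and almost none at $T=2.20$. Both temperatures lie in regime (B). The finite-size simulations of [1] gave a transition near $2.1$. We do not prove that $x(T)$ crosses $4/27$ only once.

### B. Reconstruction errors

Let $\Delta_{\rm best}$ be the minimum of $\Delta(\operatorname{diag}(a_i)V)$ over all real $a_1,\dots,a_N$. The factors may be chosen with knowledge of $J$. Every formula of the form (1) has error at least $\Delta_{\rm best}$.

**Theorem 3.** In regimes (A) and (B), $x>\nu^2+p^2$, and
$$\Delta_{\rm best}\to\Delta_*(T):=\Big(1-\frac{p^2}{x-\nu^2}\Big)^{1/2}>0 .\tag{22}$$
As $T\to\infty$, in operator norm on the event $\|J\|\le3$,
$$\mathcal V=gJ+\frac{\beta^6}6-\frac{\beta^7}{24}\,(2J+J^\top)+O(\beta^8).\tag{23}$$
Consequently $\Delta_*(T)=\beta^6/24+O(\beta^7)$.

*Proof.* The number $x-\nu^2-p^2$ is the limit of $\|\mathcal V-\nu-pJ\|_N^2$. Suppose it vanishes. With $a=p/g-1$, the matrix
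$$H=(\nu+aW)\Sigma-K(W^\top)$$
then satisfies $\|H\|_N\to0$.

Put $f_m(u)=u^me^{-u}/m!$. Expanding $G$ gives $\Sigma=\sum_{m,n}S_{mn}W^m(W^\top)^n$, where
$$S_{mn}=2\lambda\int f_mf_n+\iint\kappa(|u-v|)f_m(u)f_n(v)\,du\,dv .$$
These coefficients are bounded, and $(S_{mn})_{0\le m,n\le1}$ is positive definite. Hence $H=\sum\eta_{mn}J^m(J^\top)^n$ with $|\eta_{mn}|\le Mg^{m+n}$, and the series converges uniformly on (6).

In Fock space,
$$z^mz^{*n}\Omega=\sum_{l=0}^{\min(m,n)}e_1^{\otimes(m-l)}\otimes e_2^{\otimes(n-l)}.$$
It follows that
$$\lim\|H\|_N^2=\sum_{m,n}\Big(\sum_{l\ge0}\eta_{m+l,n+l}\Big)^2 .$$
Every inner sum must vanish. Subtracting consecutive sums along a diagonal shows that every $\eta_{mn}$ vanishes.

The equations $\eta_{10}=\eta_{11}=0$ say that $\nu S_{1n}+aS_{0n}=0$ for $n=0,1$. So $\nu=a=0$. But then $\eta_{00}=-\int_0^\infty\kappa(u)e^{-u}du<0$, a contradiction.

Thus $x>\nu^2+p^2$. Minimizing separately in each row and using (21) gives (22).

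For small $\beta$, we have $r(Z)=-\frac{\beta^3}3(Z^3-3Z)+O(\beta^5)$ in $L^2$. Also $\lambda=1+O(\beta^2)$, so $c(u)=e^{-u}+O(\beta^2)$ uniformly in $u$. Hence $\kappa(u)=\frac23\beta^6e^{-3u}+O(\beta^8)$, and
$$K(W^\top)=\frac{\beta^6}6\Big(1+\frac\beta4J^\top\Big)+O(\beta^8),\qquad\Sigma=1+\frac\beta2(J+J^\top)+O(\beta^2).$$
This gives (23). The expansion of $\Delta_*$ follows because $1,J,J^\top$ are asymptotically orthonormal. ∎

By (23), at high temperature each link produces a weak spurious link of opposite sign in the reverse direction.

Equation (21) also gives the limiting squared errors of the two formulas of [1]. Both have the form
$$1-2ap+a^2(x-\nu^2).$$
For nMF, $a=T$. For TAP with $x<4/27$, $a=T/(1-F)$, where $F$ is the smallest root of $F(1-F)^2=x$. Exceptional rows do no harm, since $|1-F_i|\ge1/3$ always.

Using $g=\beta-\beta^3+2\beta^5+O(\beta^7)$, we find the following limiting errors at high temperature.

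| Method | Limiting error $\Delta$ |
|---|---|
| nMF | $T^{-2}+O(T^{-4})$ |
| TAP | $2T^{-4}+O(T^{-6})$ |
| Best row rescaling | $T^{-6}/24+O(T^{-7})$ |
| Iteration (20) | $0$ |

### C. Data length

Take one stationary record of duration $\ell$, which contains about $L=N\ell$ updates. Set
$$\hat C=\frac1\ell\int_0^\ell ss^\top dt,\qquad\hat D=\hat C+\frac1\ell\int_0^\ell ds(t)\,s(t^-)^\top .$$
Only the flips need to be observed.

**Corollary.** If $T\ge2.1$, $N\to\infty$ and $L/N^2\to\infty$, then the error of (20) on this record tends to zero in probability.

*Proof.* The entries of $\hat C$ are time averages of $s_is_j$. Those of $\hat D$ are time averages of $\phi(h_i)s_j$, plus martingale terms of variance at most $4/\ell$. These functions have bounded gradients. By (8) and (10), their stationary autocovariances are at most $Me^{-\rho u}$ in modulus. Each entry therefore has variance at most $M/\ell$, and
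$$\big\langle\|\hat C-C_\infty\|_N^2+\|\hat D-D_\infty\|_N^2\big\rangle\le MN^2/L .$$
Theorem 2 applies. ∎

## V. CONCLUSION

We have determined the large-$N$ form of $DC^{-1}$ for the fully asymmetric S-K model in zero field. A memory term tilts its rows away from the true couplings, so no diagonal correction of nMF is exact. The same two matrices do suffice for asymptotically exact reconstruction, by an iteration that also converges where the TAP iteration fails.

The role of symmetry is opposite to that in the synchronous model. There, row rescaling is exact for fully asymmetric couplings and deteriorates as they become symmetric [4, 15]. With asynchronous updates it fails for fully asymmetric couplings, but is exact for symmetric ones in equilibrium at $T>1$.

Indeed, for $k=0$ the Gibbs property gives $D=C-\operatorname{diag}\langle d_i\rangle$. Hence $V_{ij}=-\langle d_i\rangle(C^{-1})_{ij}$ for $i\ne j$. By [16], $\|C-(1+\beta^2-\beta J)^{-1}\|\to0$ in probability for $\beta<1$ in zero field. The factors $a_i=T/\langle d_i\rangle$ therefore give $\Delta_{\rm best}\to0$.

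The memory term is small at high temperature, so the practical recommendation of nMF in [1] remains reasonable for short records. We have not proved that the limits $N\to\infty$ and $t\to\infty$ commute below $T=2.1$. Nonzero fields and intermediate asymmetry also remain open.
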